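# Replicable Prediction for Exponentially Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor is replicable if it gives the same answers after being retrained on a fresh sample with the same random seed. Hopkins, Impagliazzo and Ye showed that every class of VC dimension $d$ can answer one query replicably. They asked whether $T$ queries can be answered more cheaply than by a union bound, which costs $dT^2/\rho^2$ samples for disagreement probability $\rho$. We settle this question. At constant accuracy:

1. **The cost is cubic.** Up to logarithmic factors, the worst-case sample complexity of answering $T$ online queries replicably is $d\min\{T,d\}^2/\rho^2$. The upper bound holds for every VC class, with agnostic noise and adaptively chosen queries.
2. **Memory is necessary.** If all answers come from one fixed hypothesis, the union bound is optimal for every $T$.
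3. **There are three rates.** For each class, the cost is bounded in $T$, polylogarithmic in $T$, or infinite. The Littlestone and VC dimensions determine which.

## 1 Introduction

An algorithm is *replicable* [ILPS22] if a second run, with fresh data and the same seed, is likely to reproduce its output:
$$\Pr_{S,S'\sim D^n,\ r}[\mathcal A(S;r)=\mathcal A(S';r)]\ge 1-\rho\qquad\text{for every }D.$$
A class has a replicable PAC learner exactly when its Littlestone dimension is finite [ALMM19, GKM21, BGH+23, KKMV23]. This excludes even thresholds on a line. Hopkins, Impagliazzo and Ye [HIY25] showed that the obstruction disappears when the runs need only agree on one fixed query: every VC class has such a *pointwise* replicable learner.

A deployed model answers many queries, however, and someone checking a replication can probe wherever the runs are most likely to differ. Applying the pointwise guarantee with parameter $\rho/T$ covers $T$ fixed queries with about $dT^2/\rho^2$ samples. Thus $n$ samples support fewer than $\sqrt n$ predictions. Whether this union bound can be beaten is asked in [HIY25, Section 1.4].

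We show that the union bound is optimal for the first $d$ queries, and that further queries are then almost free.

**Prediction on a Stream.** A *predictor* receives a labeled sample $S\sim D^n$ and a seed $r=(r_1,\dots,r_T)$ with independent parts. In round $t$ an adversary sends a point $x_t$. The predictor returns a bit $\hat y_t$, which is a function of $S$, $r_1,\dots,r_t$ and $x_1,\dots,x_t$. It never receives the labels of the queries.

The adversary knows $D$. An *adaptive* adversary chooses $x_t$ as a function of the earlier answers. An *oblivious* adversary fixes all queries in advance.

**Definition 1.1 (Replicable Prediction).** A predictor is *$\rho$-replicable* if, for every $D$ and every adversary, two runs with independent samples and a common seed produce the same $T$ answers with probability at least $1-\rho$.

As in private prediction [NNSY23, Yan26], the predictor must be ready for a genuine example in every round, whatever it was asked before. Let $h_t(x)$ be the probability, over $r_t$ alone, that it would answer $1$ if the $t$-th query were $x$. Write $\mathrm{err}_D(h)=\mathbb E_{(x,y)\sim D}|h(x)-y|$ and $\mathrm{OPT}=\inf_{h\in\mathcal H}\mathrm{err}_D(h)$.

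**Definition 1.2 (Accuracy).** A predictor is *$(\alpha,\beta)$-accurate* for $\mathcal H$ if, for every $D$ and every adversary, with probability at least $1-\beta$ we have $\mathrm{err}_D(h_t)\le \mathrm{OPT}+\alpha$ for all $t\le T$. In the *realizable* setting, this is required only when some $h\in\mathcal H$ has error zero.

### 1.1 Our Contributions

Table 1 summarizes the results. Throughout, $\tilde O$ hides factors polylogarithmic in $d$, $1/\alpha$, $1/\beta$, $1/\rho$ and $\log T$.

| Predictor | Upper bound | Lower bound |
|---|---|---|
| Fixed hypothesis | $dT^2/\rho^2$, oblivious queries [HIY25, Zha26] | $dT^2/\rho^2$ (Theorem 1.5) |
| With memory | $d\min\{T,d\}^2\log^2(2T)/\rho^2$, adaptive queries (Theorem 1.3) | $d\min\{T,d\}^2/\rho^2+\frac{\log T}{\log\log T}$ (Theorems 1.4 and 1.6) |

*Table 1: Worst-case sample complexity over classes of VC dimension $d$, at constant $\alpha$ and $\beta$. Factors hidden by $\tilde O$ are omitted.*

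**Replicable Prediction for Every VC Class.** Our main result replaces the quadratic dependence on the length of the stream by a polylogarithmic one.

**Theorem 1.3 (Informal Theorem 3.1).** Every class of VC dimension $d$ has a $\rho$-replicable $(\alpha,\beta)$-accurate predictor for $T$ adaptive queries. Its sample complexity is
$$\tilde O\!\left(\frac{d}{\alpha}\cdot\min\Big\{T,\frac d\alpha\Big\}^2\cdot\frac{\log^2 (2T)}{\rho^2}\right)$$
in the realizable setting, and
$$\tilde O\!\left(\frac{d}{\alpha^2}\cdot\min\Big\{T,\frac d{\alpha^2}\Big\}^2\cdot\frac{(\log T+1/\alpha)^2}{\rho^2}\right)$$
in the agnostic setting.

So for any fixed VC class, two independently trained copies agree on an entire adaptive interaction of length $\exp(n^{1/2-o(1)})$. This holds even for classes that have no replicable learner.

**The Cubic Lower Bound.** Semi-replicable learning, in which shared unlabeled data is available in advance, needs a number of labels quadratic in $d$ [HIY25]. Answering online costs one more factor of $d$.

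**Theorem 1.4 (Informal Theorem 4.2(1)).** For some class of VC dimension $d$, every $\rho$-replicable accurate predictor needs $\Omega\big(d\min\{T,d\}^2/(\alpha\rho^2)\big)$ samples. This holds for realizable data and oblivious queries.

**Memory.** Call a predictor *memoryless* if it computes one hypothesis from its sample and seed, and evaluates it on every query. For such predictors the question of [HIY25] has a negative answer.

**Theorem 1.5 (Informal Theorem 4.2(2)).** For the same class and every $T$, a memoryless predictor needs $\Omega\big(dT^2/(\alpha\rho^2)\big)$ samples.

**Dependence on the Number of Queries.** Finally, we classify individual classes.

**Theorem 1.6.** Fix $\alpha=\beta=\rho=1/100$. Let $n_{\mathcal H}(T)$ be the realizable sample complexity of replicable prediction for $T$ adaptive queries.

1. If $\mathcal H$ has finite Littlestone dimension, then $n_{\mathcal H}(T)=O(1)$.
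2. If $\mathcal H$ has finite VC dimension and infinite Littlestone dimension, then $(\log T)^{1-o(1)}\le n_{\mathcal H}(T)\le(\log T)^{2+o(1)}$.
3. If $\mathcal H$ has infinite VC dimension, then $n_{\mathcal H}(T)=\infty$.

In case 1 we run a replicable learner once, and case 3 is the no-free-lunch theorem. Case 2 follows from Theorems 3.1 and 4.2(3).

### 1.2 Technical Overview

**A First Attempt.** The pointwise learner of [HIY25] splits its sample into $K$ blocks, trains a hypothesis on each, and randomly rounds their average $\hat p(x)$. Each query risks a disagreement with probability about $1/\sqrt K$. Queries on which the blocks are nearly unanimous can be made almost free, but nothing stops an adversary from asking $T$ borderline queries.

**Anchors.** Both runs see the same queries, so past queries are shared data. We store a few of them, called *anchors*, with rounded values of $\hat p$. Every other query is answered by a fixed interpolation of the anchors, which does not depend on the sample.

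The difficulty is deciding what to store. For thresholds, an adversary can binary search forever between two adjacent sample points. Each such query contradicts the interpolation and teaches us nothing about $D$.

We therefore let each block vote on whether a query should become an anchor. We need two properties:

- A block votes yes only a bounded number of times along *any* sequence of anchors.
- Most blocks vote yes on a typical point of $D$ where the interpolation is wrong.

For thresholds, a block can vote yes when the query jumps over one of its points. Our main lemma constructs such a vote for every VC class. It uses a bounded potential $\Gamma(B,Z)$ that is monotone in both the block $B$ and the anchor set $Z$. For almost every badly interpolated point of $B$, moving that point from $B$ to $Z$ increases the potential. Exchangeability transfers this property to a fresh point.

**Lower Bounds.** We use $d$ independent thresholds. A Ramsey argument lets us assume that the predictor only compares positions. A second-moment argument then removes any information that the two runs could share through their samples. The first query to each threshold now poses a new coin problem with about $n/d$ tosses, which the predictor could not have rounded in advance. Each such query adds $\Omega(\sqrt{d/n})$ to the disagreement probability, so $d\sqrt{d/n}=O(\rho)$.

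### 1.3 Conclusion and Open Questions

When a model is observed through its predictions, replicability is governed by the VC dimension, and its cost is cubic. Three questions remain.

- Our bounds match in $d$ and $\rho$, but not in $\alpha$. For long realizable streams, the exponent of $1/\alpha$ lies between $1$ and $3$.
- The exponent of $\log T$ lies between $1$ and $2$.
- Our predictor is not computationally efficient. Can the same rate be reached efficiently, given an ordinary learner?

### 1.4 Further Related Work

**Replicable Learning.** Zhang [Zha26] showed that one agnostic query costs $\Theta(\alpha^{-2}(d\rho^{-2}+\log(1/\beta)))$ samples. Banihashem et al. [BBE+26] study composition of general replicable algorithms, where the cost is polynomial in the number of tasks. We take ensemble averaging from [HIY25]. Randomized rounding and the coin-problem method come from [ILPS22].

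**Private Prediction.** The private analogue was introduced by Dwork and Feldman [DF18]. Paying only for hard queries is the sparse vector technique [DNR+09], applied to prediction in [BTT18]. Queries drawn from $D$ are reused as training data in [NB20, NNSY23].

The closest work is that of Yan [Yan26], who records hard queries to shrink the class. He obtains private predictors with polylogarithmic dependence on $T$, for all VC classes against oblivious queries and for halfspaces against adaptive queries. The usual reduction from privacy to replicability [BGH+23] applies correlated sampling to the whole output at once, which an online predictor cannot do.

**Other Techniques.** Our bound on the number of anchors was motivated by smoothed online learning with an unknown base measure [BRS24]. There the queries are promised to be random, while we must certify arbitrary queries from a sample.

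The Ramsey step follows [ALMM19]. The decoupling step is a form of the representation theory of contractable arrays [Kal05], and we prove it directly from the double limit property of Hilbert space [KM81]. The nested scales in Section 4.3 adapt an idea from the private lower bound of Cohen et al. [CLN+24].

## 2 Preliminaries

Hypotheses map a domain $\mathcal X$ to $\{0,1\}$. We take $\mathcal X$ countable to avoid questions of measurability. We also write $D$ for the marginal of $D$ on $\mathcal X$. The set $\mathrm{conv}(\mathcal H)$ consists of finite convex combinations of hypotheses. The *traces* of a set system $\mathcal R$ on $C$ are the distinct sets $E\cap C$ with $E\in\mathcal R$.

**Statistical Learning.** We use Hoeffding's inequality and the following standard facts [SB14].

**Theorem 2.1.** Let $\mathcal H$ have VC dimension $d\ge1$. Then $\mathcal H$ induces at most $(s+1)^d$ labelings of any $s$ points. Empirical risk minimization (ERM) has error at most $\mathrm{OPT}+\alpha$ with probability $1-\beta$, given $O((d+\log(1/\beta))/\alpha^2)$ samples. In the realizable setting, $O((d\log(1/\alpha)+\log(1/\beta))/\alpha)$ samples suffice.

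**Littlestone Dimension.** We need only one consequence of infinite Littlestone dimension, due to Shelah and Hodges (see [ALMM19]).

**Theorem 2.2.** If $\mathcal H$ has infinite Littlestone dimension, then for every $N$ there are points $x_0,\dots,x_N$ and hypotheses $h_0,\dots,h_N\in\mathcal H$ with $h_a(x_v)=\mathbf 1[v>a]$.

## 3 Replicable Prediction for Every VC Class

**Theorem 3.1 (Formal Theorem 1.3).** Let $\mathcal H$ have VC dimension $d\ge1$, and let $\alpha,\beta,\rho\in(0,1/2)$. In the realizable setting let $\gamma=1/32$. In the agnostic setting let $\gamma$ be the largest power of two that is at most $\alpha/32$. There is an $(\alpha,\beta)$-accurate predictor for $T$ adaptive queries that is $\rho$-replicable on every distribution and has sample complexity
$$\tilde O\!\left(\frac{d}{\alpha\gamma}\cdot\min\Big\{T,\frac{d}{\alpha\gamma}\Big\}^2\cdot\frac{(\log T+1/\gamma)^2}{\rho^2}\right).$$
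It stores at most $\tilde O(d/(\alpha\gamma))$ queries.

The algorithm relies on the following voting rule, which we construct in Section 3.1.

**Proposition 3.2 (Anchor Votes).** There is a universal constant $C_0$ with the following property. Let $\gamma=2^{-q}$ with $q\ge3$, and let $b\ge q$. Put $\Lambda=\{2\gamma,4\gamma,8\gamma,\dots,1/4\}$ and $\varepsilon=C_0d\ln^4(b)/b$. There is a function $\phi(B,Z,x)\in\{0,1\}$, defined for $B\in\mathcal X^b$, finite $Z\subseteq\mathcal X$ and $x\in\mathcal X$, such that:

1. **(Budget)** For every $B$ and every sequence $z_1,z_2,\dots$,
$$\sum_j\phi(B,\{z_1,\dots,z_{j-1}\},z_j)\le2bq.$$
2. **(Coverage)** For any $D$, let $u(Z,x)=\mathbb E_{B\sim D^b}\,\phi(B,Z,x)$. Suppose that $|Z|\le8bq$, that $\lambda\in\Lambda$, and that $f,f'\in\mathrm{conv}(\mathcal H)$ satisfy $|f-f'|\le\lambda$ on $Z$. Then
$$D\big(\{x:\ |f(x)-f'(x)|>3\lambda\ \text{ and }\ u(Z,x)<3/4\}\big)\le\varepsilon/\lambda^2.$$

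Let $b\ge q$ be the least integer with $\varepsilon\le\alpha\gamma/32$, so that $b=\tilde O(d/(\alpha\gamma))$. For a sufficiently large constant $C$, set
$$M=\min\{T,8bq\},\qquad \kappa=4\ln(T+1),\qquad K=\left\lceil\frac{CM^2(\kappa+1/\gamma)^2}{\rho^2}+C\ln\frac1{\alpha\beta}\right\rceil.$$
Let $m$ be the sample size from Theorem 2.1 for excess error $\alpha/8$ and failure probability $\beta/(2K)$.

> **Algorithm 1: AnchoredPrediction**
>
> Split the sample into $K$ blocks of size $\max\{b,m\}$. Let $f_i\in\mathcal H$ be the ERM on block $i$, with fixed tie-breaking. Let $B_i$ be the first $b$ points of block $i$, without labels. Define
> $$\hat p(x)=\frac1K\sum_i f_i(x),\qquad \hat u(Z,x)=\frac1K\sum_i\phi(B_i,Z,x).$$
> Start with $Z=\emptyset$. In round $t$:
>
> 1. Read three independent numbers from $r_t$. The first, $\theta_t$, has density proportional to $e^{\kappa\theta}$ on $[1/4,1/2]$. The others, $\zeta_t$ and $\xi_t$, are uniform on $[0,1)$.
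> 2. By a fixed rule that sees only the stored pairs $(z,v_z)$, choose $g\in\mathrm{conv}(\mathcal H)$ with $|g(z)-v_z|\le\gamma$ for all $z\in Z$.
> 3. If $\hat u(Z,x_t)\ge\theta_t$, set $s=\gamma\lfloor\hat p(x_t)/\gamma+\zeta_t\rfloor$, add $x_t$ to $Z$, and store $v_{x_t}=s$. Otherwise set $s=g(x_t)$.
> 4. Answer $\mathbf 1[s\ge1/2]$ in the realizable setting and $\mathbf 1[\xi_t<s]$ in the agnostic setting.

The function $g$ in Step 2 exists, because $\hat p$ is a candidate.

*Proof of Theorem 3.1.* The algorithm uses $K\max\{b,m\}$ samples, which is the stated bound. Each anchor has $\hat u\ge1/4$ when it is added. Averaging the budget property over the blocks therefore gives $|Z|\le M$ at all times. Now fix $D$ and an adversary.

**Replicability.** Define the *ideal run* by replacing $\hat u$ with $u$ and $\hat p$ with $p=\mathbb E_S\,\hat p$. Step 2 is still well defined, since $p$ agrees with a member of $\mathrm{conv}(\mathcal H)$ on any finite set. The ideal run depends only on the seed. It also has at most $M$ anchors, by averaging the budget property over $B\sim D^b$. It suffices to show that a real run differs from the ideal run with probability at most $\rho/2$.

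Let $Z_t$ and $x_t$ be the ideal anchor set and query at the start of round $t$. They are independent of $S$ and $r_t$. Write $u_t=u(Z_t,x_t)$ and $\hat u_t=\hat u(Z_t,x_t)$. If the real run first departs from the ideal run in round $t$, then one of the following occurs:

- (a) Exactly one of $u_t$ and $\hat u_t$ is at least $\theta_t$.
- (b) We have $u_t\ge\theta_t$, and $p(x_t)$ and $\hat p(x_t)$ are rounded differently.

Condition on $r_1,\dots,r_{t-1}$, and let $\psi$ be the distribution function of $\theta_t$. On $[1/4,1/2]$ we have $\psi(v)+1/T=e^{\kappa(v-1/4)}/T$. Hence $\ln(\psi+1/T)$ is $\kappa$-Lipschitz on $\mathbb R$. With $\Delta=|\hat u_t-u_t|$, this gives
$$\Pr[\text{(a)}]=\mathbb E|\psi(\hat u_t)-\psi(u_t)|\le(\psi(u_t)+1/T)\,\mathbb E[e^{\kappa\Delta}-1].$$
The estimate $\hat u_t$ is an average of $K\ge\kappa^2$ independent bits with mean $u_t$. By Cauchy–Schwarz and Hoeffding's lemma,
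$$\mathbb E[e^{\kappa\Delta}-1]\le\kappa\,\mathbb E[\Delta e^{\kappa\Delta}]\le\frac{\kappa}{2\sqrt K}\sqrt{2e^{\kappa^2/(2K)}}\le\frac\kappa{\sqrt K}.$$
For the second event,
$$\Pr[\text{(b)}]\le\psi(u_t)\,\frac{\mathbb E|\hat p(x_t)-p(x_t)|}{\gamma}\le\frac{\psi(u_t)}{\gamma\sqrt K}.$$
Finally, $\sum_t\mathbb E\,\psi(u_t)$ is the expected number of ideal anchors, which is at most $M$. The probability of any departure is thus at most $(M+1)(\kappa+1/\gamma)/\sqrt K\le\rho/2$.

**Accuracy.** Fix the seed. A run is then determined by the rounds in which anchors are added and the values stored in those rounds. So every anchor set that can occur lies in a family of at most $(3T/\gamma)^M$ sets, and this family does not depend on $S$. For each $Z$ in the family, let
$$W_Z=\{x:\ u(Z,x)\ge3/4\ \text{ and }\ \hat u(Z,x)<1/2\}.$$
Hoeffding's inequality gives $\mathbb E_S\,D(W_Z)\le e^{-K/8}$. By Markov's inequality and the choice of $K$, the probability that $D(W_Z)>\alpha/4$ for some $Z$ in the family is at most
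$$(3T/\gamma)^M\cdot4e^{-K/8}/\alpha\le\beta/2.$$
Also, with probability at least $1-\beta/2$ every $f_i$ has excess error at most $\alpha/8$. In that case $\mathrm{err}_D(\hat p)\le\mathrm{OPT}+\alpha/8$. Assume that both good events hold.

Consider any round, with anchor set $Z$, and any values of that round's coins. Let $s(x)$ be the value that Step 3 would compute on query $x$. Suppose $|s(x)-\hat p(x)|>3\lambda$ for some $\lambda\in\Lambda$. Then $x$ would not become an anchor, so $s(x)=g(x)$ and $\hat u(Z,x)<1/2$. If moreover $x\notin W_Z$, then $u(Z,x)<3/4$. Since $|g-\hat p|\le2\gamma\le\lambda$ on $Z$, coverage gives
$$D\big(\{x\notin W_Z:\ |s(x)-\hat p(x)|>3\lambda\}\big)\le\varepsilon/\lambda^2\qquad\text{for all }\lambda\in\Lambda.\tag{1}$$

In the realizable setting, a mistake on $(x,y)$ requires $|\hat p(x)-y|\ge1/4$ or $|s(x)-\hat p(x)|\ge1/4$. Applying (1) with $\lambda=1/16$, the error is at most
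$$4\,\mathrm{err}_D(\hat p)+\alpha/4+256\varepsilon\le\alpha.$$

In the agnostic setting, every $a\in[0,1]$ satisfies $a\le6\gamma+\sum_{\lambda\in\Lambda}3\lambda\,\mathbf 1[a>3\lambda]$. Therefore (1) gives
$$\mathbb E_x|s(x)-\hat p(x)|\le\frac\alpha4+6\gamma+\sum_{\lambda\in\Lambda}\frac{3\varepsilon}\lambda\le\frac\alpha4+6\gamma+\frac{3\varepsilon}\gamma\le\frac{17\alpha}{32}.$$
Hence $\mathrm{err}_D(s)\le\mathrm{OPT}+\alpha$. The function $h_t$ is the average of $s$ over $\theta_t$ and $\zeta_t$, so it satisfies the same bound. ∎

### 3.1 Voting on Anchors

We first construct the vote for a set system. One should think of its sets as the regions where two hypotheses disagree.

**Lemma 3.3.** Let $\mathcal R$ be a set system on $\mathcal X$ that contains $\emptyset$ and has at most $e^L$ traces on any $b+1$ points, where $L\ge1$. Let $J=\lceil\log_2(b+1)\rceil$. There is a function $\phi_{\mathcal R}(B,Z,x)\in\{0,1\}$ such that:

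1. For every $B\in\mathcal X^b$ and every sequence $z_1,z_2,\dots$, we have $\sum_j\phi_{\mathcal R}(B,\{z_1,\dots,z_{j-1}\},z_j)\le2b$.
2. For every $D$, every finite $Z$, and every $E\in\mathcal R$ disjoint from $Z$,
$$\Pr_{B\sim D^b,\ x\sim D}\big[x\in E\ \text{ and }\ \phi_{\mathcal R}(B,Z,x)=0\big]\le\frac{17J^2L}{b+1}.$$

*Proof.* We treat the entries of a block as distinct elements, even when two of them are the same point. Let $\mathcal R(Z)$ consist of the sets in $\mathcal R$ that are disjoint from $Z$, and put $\eta=1/(4J)$. For a block $B$ with at most $b+1$ entries and $A\subseteq C\subseteq B$, define
$$F_Z(C,A)=\ln\sum_{Y}(1+\eta)^{|Y\cap A|},$$
where $Y$ ranges over the traces of $\mathcal R(Z)$ on $C$. The empty trace is always present, so $F_Z\ge0$.

A *layout* of $B$ is a partition $B=C_0\cup\dots\cup C_J$ into possibly empty levels, together with a subset $A_i\subseteq C_i$ for each $i\ge1$. Define
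$$\Gamma(B,Z)=\max_{\text{layouts}}\ \sum_{i=1}^J\Big(2i\,|C_i|+|A_i|-2^iF_Z(C_i,A_i)\Big).$$
Thus an entry at level $i$ earns $2i$, plus one if it lies in $A_i$, and each level pays a penalty.

Putting every entry in $C_0$ gives value zero, so $0\le\Gamma(B,Z)\le(2J+1)|B|$. The potential is nondecreasing in $B$, since a new entry can be placed in $C_0$. It is nondecreasing in $Z$, since enlarging $Z$ only removes traces. Set
$$\phi_{\mathcal R}(B,Z,x)=\mathbf 1\big[\Gamma(B,Z\cup\{x\})\ge\Gamma(B,Z)+2J\big].$$
The first property follows, because $(2J+1)b/(2J)\le2b$.

For the second property, fix $Z$ and $E\in\mathcal R(Z)$. Let $B$ be any block with $b+1$ entries, and fix an optimal layout for $\Gamma(B,Z)$. We compare it with three modifications.

**Step 1: Low levels are small.** We claim that $|C_i|\le2^{i+1}L$ for all $i$. For $i=J$ this holds because $b+1\le2^J$.

For $i<J$, move all entries of $C_0\cup\dots\cup C_i$ into $C_{i+1}\setminus A_{i+1}$. Each moved entry earns at least one more, and the penalties of the emptied levels vanish. Each old trace on $C_{i+1}$ has at most $e^L$ extensions, so the penalty of level $i+1$ grows by at most $2^{i+1}L$. Optimality gives the claim.

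**Step 2: $E$ has few entries in each $A_i$.** Replacing $A_i$ by $\emptyset$ loses $|A_i|$ in earnings, and $F_Z(C_i,\emptyset)\le L$. By optimality,
$$2^i\big(F_Z(C_i,A_i)-L\big)\le|A_i|\le2^{i+1}L,$$
so $F_Z(C_i,A_i)\le3L$. The trace of $E$ is one of the terms in the sum defining $F_Z$. Hence $|E\cap A_i|\ln(1+\eta)\le3L$. Since $\ln(1+\eta)\ge1/(5J)$, we get $|E\cap A_i|\le15JL$.

**Step 3: Every other entry wins the vote.** Let $x\in C_i\setminus A_i$ with $i\ge1$. Let $w$ be the fraction of the sum defining $F_Z(C_i,A_i)$ that comes from traces containing $x$. Adding $x$ to $A_i$ would change the value of the layout by $1-2^i\ln(1+\eta w)$. This change is not positive, so $2^iw\ge1/\eta=4J$.

Now delete $x$ from the layout and add it to $Z$. The traces of $\mathcal R(Z\cup\{x\})$ on $C_i\setminus\{x\}$ are exactly the old traces on $C_i$ that omit $x$. The penalty of level $i$ therefore falls by $-2^i\ln(1-w)\ge4J$. No other penalty grows, and the earnings fall by $2i\le2J$. Using monotonicity in the block,
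$$\Gamma(B\setminus\{x\},Z\cup\{x\})\ \ge\ \Gamma(B,Z)+2J\ \ge\ \Gamma(B\setminus\{x\},Z)+2J.$$
That is, $\phi_{\mathcal R}(B\setminus\{x\},Z,x)=1$.

Combining the three steps, the number of entries $x\in B\cap E$ with $\phi_{\mathcal R}(B\setminus\{x\},Z,x)=0$ is at most
$$|C_0|+\sum_{i=1}^J|E\cap A_i|\le2L+15J^2L\le17J^2L.$$
The potential does not depend on the order of the block. Drawing $B\sim D^{b+1}$ and leaving out a uniformly random entry proves the second property. ∎

We pass to convex combinations by Maurey's sampling argument.

*Proof of Proposition 3.2.* For $\lambda\in\Lambda$, let $k=\lceil2\lambda^{-2}\ln(36bq)\rceil$. Let $\mathcal R_\lambda$ consist of all sets
$$\Big\{x:\ \Big|\frac1k\sum_{j=1}^k\big(h_j(x)-h'_j(x)\big)\Big|>2\lambda\Big\},\qquad h_j,h_j'\in\mathcal H.$$
This system contains $\emptyset$. By Theorem 2.1, Lemma 3.3 applies to it with $L=2dk\ln(b+2)=O(d\lambda^{-2}\ln^2b)$. Define $\phi=\max_{\lambda\in\Lambda}\phi_{\mathcal R_\lambda}$. The budget property follows from $|\Lambda|\le q$.

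For coverage, draw the $h_j$ and $h'_j$ independently from the mixtures $f$ and $f'$. Call $x$ *bad* if $\frac1k\sum_j(h_j(x)-h'_j(x))$ differs from $f(x)-f'(x)$ by more than $\lambda$. By Hoeffding's inequality, each point is bad with probability at most $2e^{-k\lambda^2/2}\le1/(18bq)$. Therefore
$$\mathbb E\big[\,|Z\cap\mathrm{bad}|+b\,D(\mathrm{bad})\,\big]\le1/2.$$
Fix an outcome in which no anchor is bad and $D(\mathrm{bad})\le1/b$. The resulting set $E\in\mathcal R_\lambda$ is disjoint from $Z$. It contains every $x$ with $|f(x)-f'(x)|>3\lambda$ that is not bad. So the mass to be bounded is at most
$$\frac1b+D\big(\{x\in E:\ u(Z,x)<3/4\}\big)\le\frac1b+4\cdot\frac{17J^2L}{b+1}=O\!\left(\frac{d\ln^4b}{\lambda^2b}\right).\qquad∎$$

## 4 Lower Bounds for Replicable Prediction

For $a\in\mathbb R^d$, define a function on pairs $(i,v)\in\{0,\dots,d\}\times\mathbb R$ by
$$h_a(i,v)=\mathbf 1[\,i\ge1\text{ and }v>a_i\,].$$
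We call $i$ the *component* of the point and $v$ its *position*.

**Definition 4.1.** A class $\mathcal H$ *contains $d$ thresholds* if, for every $N$, there is a map $e:\{0,\dots,d\}\times[N]\to\mathcal X$ such that every $h_a$, restricted to this finite set, equals $h\circ e$ for some $h\in\mathcal H$.

The class $\{h_a\}$ on $\{0,\dots,d\}\times\mathbb N$ has VC dimension $d$ and contains $d$ thresholds. By Theorem 2.2, every class of infinite Littlestone dimension satisfies the definition with $d=1$: map all of component $0$ to $x_0$.

**Theorem 4.2.** Let $\mathcal H$ contain $d\ge1$ thresholds, and let $\alpha,\beta,\rho\le1/100$. Let $\mathcal A$ be a predictor for $T$ queries with $n\ge1$ samples. Suppose that $\mathcal A$ is $\rho$-replicable and $(\alpha,\beta)$-accurate on realizable distributions, against oblivious adversaries. Then:

1. $n=\Omega\big(d\min\{T,d\}^2/(\alpha\rho^2)\big)$.
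2. If $\mathcal A$ is memoryless, then $n=\Omega\big(dT^2/(\alpha\rho^2)\big)$.
3. $n=\Omega(\log T/\log\log T)$.

All three parts use a reduction to predictors that only make comparisons. The *type* $\mathrm{tp}(\cdot)$ of a tuple of labeled and unlabeled points records their components, their labels, and the relative order of their positions. Unless stated otherwise, positions in a tuple are distinct. For a tuple of queries $Q$, let $\bar Q$ be a tuple of the same type with rational positions, chosen as a function of the type alone. A distribution is *regular* if it is a finite mixture of uniform distributions on intervals within components, labeled by some $h_a$.

**Lemma 4.3 (Reduction to Comparisons).** Let $\mathcal A$ be as in Theorem 4.2. There are random distributions $P_Q(\cdot\mid\tau)$ on $\{0,1\}^{|Q|}$, all determined by one random outcome $\omega$. They are indexed by tuples $Q$ of at most $T$ queries with rational positions, and by types $\tau$ of pairs $(S,Q)$ with $|S|=n$. For real queries $Q$ and regular $D$, write
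$$\Pi_\omega(y\mid D,Q)=\mathbb E_{S\sim D^n}\,P_{\bar Q}\big(y\mid\mathrm{tp}(S,Q)\big).$$
The following properties hold.

1. **(Invariance)** The joint law of the $P_Q$ is unchanged when an increasing bijection of $\mathbb Q$ is applied to the positions.
2. **(Causality)** If $Q'$ is a prefix of $Q$, then the corresponding marginal of $P_Q(\cdot\mid\mathrm{tp}(S,Q))$ is $P_{Q'}(\cdot\mid\mathrm{tp}(S,Q'))$. If $\mathcal A$ is memoryless, this holds for every subsequence $Q'$.
3. **(Replicability)** $\mathbb E_\omega\sum_y\Pi_\omega(y\mid D,Q)^2\ge1-\rho$.
4. **(Accuracy)** Fix all queries but the last. Draw the last from $D$ conditioned on a finite union of intervals $U$. Then the last bit of a draw from $\Pi_\omega(\cdot\mid D,Q)$ is wrong with probability at most $\beta+\alpha/D(U)$, averaged over $\omega$ and the last query.

We prove the lemma in Appendix A. Since $\sum_y\Pi_\omega(y)^2\le\max_y\Pi_\omega(y)$, property 3 and Markov's inequality give
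$$\Pr_\omega\Big[\max_y\Pi_\omega(y\mid D,Q)<3/4\Big]\le4\rho\le0.04.\tag{2}$$

### 4.1 The Cubic Bound

*Proof of Theorem 4.2(1).* Let $D$ give mass $100\alpha/d$ to each component $i\ge1$, and the remaining mass to component $0$. In component $i$ the position is uniform on $(i,i+1)$. The thresholds are $a_i=i+1/2$. Put $k=100\alpha n/d$, the expected number of samples in each component $i\ge1$.

Define an increasing bijection $u:[0,\pi]\to[0,1]$ by
$$u(\theta)=\begin{cases}\tfrac12\sin^2\theta,&\theta\le\pi/2,\\[2pt] 1-\tfrac12\sin^2\theta,&\theta\ge\pi/2.\end{cases}$$
Draw $T_0=\min\{T,\lceil d/2\rceil\}$ independent queries $(i,\,i+u(\theta))$, with $i\in[d]$ and $\theta\in(0,\pi)$ uniform. Let
$$c_t=\mathbb E\sum_{y\in\{0,1\}^t}\Pi_\omega(y\mid D,x_1,\dots,x_t)^2.$$
Then $c_0=1$ and $c_{T_0}\ge1-\rho$. We show that every round decreases $c_t$ by $\Omega(1/\sqrt k)$.

Call round $t$ *fresh* if the component $i$ of $x_t$ contains no earlier query. This has probability at least $1/2$. Condition on the earlier queries, on a fresh $i$, and on $\omega$. The type of the query tuple is now fixed, and only the angle $\theta$ of $x_t$ remains random.

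**Smoothness.** The type of $(S,x_1,\dots,x_t)$ is determined by the type of $(S,x_1,\dots,x_{t-1})$ and the number of samples below $x_t$ in component $i$. Condition on the former type, and let $N_0$ and $N_1$ count the samples in component $i$ with labels $0$ and $1$. The number below $x_t$ has law $\mathrm{Bin}(N_0,\sin^2\theta)$ for $\theta\le\pi/2$, and law $N_0+\mathrm{Bin}(N_1,\cos^2\theta)$ for $\theta\ge\pi/2$.

For $\theta,\theta'\in[0,\pi/2]$, the laws $\mathrm{Bin}(N,\sin^2\theta)$ and $\mathrm{Bin}(N,\sin^2\theta')$ have Hellinger affinity $\cos^N(\theta-\theta')$. Their total variation distance is therefore at most
$$\sqrt{1-\cos^{2N}(\theta-\theta')}\le\sqrt N\,|\theta-\theta'|.$$
The same bound applies on $[\pi/2,\pi]$. Since $\mathbb E\sqrt{N_0}$ and $\mathbb E\sqrt{N_1}$ are at most $\sqrt k$, every probability under $\Pi_\omega$ is $\sqrt k$-Lipschitz in $\theta$.

**The cost of one round.** By causality, the law of the first $t-1$ answers does not depend on $\theta$. Let $y^*$ be their most likely value, and let $p^*$ be its probability. Let $f(\theta)$ be the probability of $y^*$ followed by the answer $1$. Let $e$ be the probability that the $t$-th answer is wrong when $x_t$ is instead uniform in component $i$.

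The accuracy property, with $D(U)=100\alpha$, gives $\mathbb E[e\cdot\mathbf 1_{\text{fresh}}]\le0.02$. By (2) and Markov's inequality, with probability at least $0.5-0.04-0.16=0.3$ the round is fresh, $p^*\ge3/4$, and $e\le1/8$.

In that case $f\le1/4$ somewhere in the half labeled $0$, and $f\ge p^*-1/4\ge1/2$ somewhere in the half labeled $1$. By smoothness, $f\in[1/4,1/2]$ on a set of angles of measure at least $1/(4\sqrt k)$. On this set, $2f(p^*-f)\ge1/4$.

By invariance and causality, $c_{t-1}$ can be computed from the marginal of the law of $t$ answers. Hence
$$c_{t-1}-c_t=\mathbb E\sum_{y\in\{0,1\}^{t-1}}2\,\Pi_\omega(y0)\,\Pi_\omega(y1)\ \ge\ 0.3\cdot\frac1{4\pi\sqrt k}\cdot\frac14\ \ge\ \frac1{200\sqrt k}.$$
Summing over $t$ gives $\rho\ge T_0/(200\sqrt k)$. Substituting $k=100\alpha n/d$ proves the claim. ∎

### 4.2 Memory

*Proof of Theorem 4.2(2).* Keep $D$, $k$ and the distribution of a query from Section 4.1. For a rational point $x$ in component $i\ge1$, let
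$$f_x(\theta)=\mathbb E_{S\sim D^n}\,P_x\big(1\mid\mathrm{tp}(S,(i,i+u(\theta)))\big).$$
As above, $f_x$ is $\sqrt k$-Lipschitz. Let $I_x\subseteq[0,\pi]$ be the leftmost closed interval of length $1/(4\sqrt k)$ on which $f_x\in[1/4,3/4]$. If there is none, let $I_x=\emptyset$.

If the error of $f_x$ on component $i$ is at most $1/8$, then $f_x$ takes a value at most $1/4$ and a value at least $3/4$. In that case $I_x\ne\emptyset$. For uniform $i$, this happens with probability at least $0.84$.

Put $\nu=1/(4\pi\sqrt k)$. Let $T'\le T$ be the largest integer with $(T'-1)\nu\le1/2$, so that $T'\nu\ge\min\{T\nu,1/2\}$. Draw a tuple $Q$ of $T'$ independent queries, with angles $\theta_j$. Write $\bar Q=(\bar x_j)_j$, and let $G_j$ be the event $\theta_j\in I_{\bar x_j}$.

By invariance, the probability of $G_j$ given $Q$ is unchanged if we replace $\bar x_j$ by a fixed representative of its type. The same holds for $G_j\cap G_{j'}$ and the pair $(\bar x_j,\bar x_{j'})$. Given the components, one query has a single type and a pair has at most two types. Hence $\Pr[G_j]\ge0.84\nu$ and $\Pr[G_j\cap G_{j'}]\le2\nu^2$. By inclusion–exclusion,
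$$\Pr\Big[\bigcup_jG_j\Big]\ge0.84\,T'\nu-T'(T'-1)\nu^2\ge0.34\,T'\nu.$$

Since $\mathcal A$ is memoryless, the $j$-th bit under $\Pi_\omega(\cdot\mid D,Q)$ has mean $f_{\bar x_j}(\theta_j)$. On $G_j$, two independent draws of this bit differ with probability at least $3/8$. Thus $\rho\ge\frac18\min\{T\nu,1/2\}$. As $\rho<1/16$, we get $T\nu\le8\rho$, which means $k=\Omega(T^2/\rho^2)$. ∎

### 4.3 Dependence on the Number of Queries

*Proof of Theorem 4.2(3).* We use only component $1$. Put $J=10n$, $\ell=15n$, $w=10\ell+1$ and $N=w^\ell$. We show that $T<5N^2$. Since $\log N=O(n\log(2n))$, this proves the claim. Suppose instead that $T\ge5N^2$.

The queries $Q$ come in phases $s=1,\dots,N$. Phase $s$ consists of $5N$ independent uniform points of $(0,s)$.

Independently of $Q$, draw digits $a_1,\dots,a_\ell\in\{1,\dots,w-1\}$ and an offset $o\in\{0,J/2\}$, all uniformly. Define
$$v_0=0,\qquad v_j=\sum_{i\le j}a_iw^{\ell-i},\qquad I_j=(v_j-1,v_j).$$
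Let $D$ be uniform on $I_{o+1}\cup\dots\cup I_{o+J}$. Label the first $J/2$ of these intervals $0$ and the others $1$.

For $0\le j\le\ell$, obtain $D_j$ from $D$ by moving each $I_i$ with $i>j$ to $(N+i,N+i+1)$, keeping its mass and label. Then $D_j$ depends only on $o,a_1,\dots,a_j$. The distributions $D_j^n$ and $D_{j-1}^n$ are within total variation distance $n/J=1/10$. Under $D_0$, the law of $\mathrm{tp}(S,Q)$ depends on neither the digits nor $o$.

Let $y$ and $y^0$ be the most likely answer sequences under $\Pi_\omega(\cdot\mid D,Q)$ and $\Pi_\omega(\cdot\mid D_0,Q)$, with fixed tie-breaking. Let $G$ be the event that both have probability at least $3/4$. By (2), $\Pr[G]\ge0.92$. Let $G'$ be the event that $G$ holds and that $y$ and $y^0$ differ by the end of phase $v_\ell$. We bound $\Pr[G']$ from both sides.

**Accuracy makes $G'$ likely.** The set $U=I_{J/2+1}\cup\dots\cup I_J$ has $D$-mass $1/2$. Its label is $1$ if $o=0$, and $0$ otherwise. With probability at least $0.99$, some query in phase $v_\ell$ lands in $U$. Let $t^*$ be the first such round.

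Given $t^*$ and the earlier queries, $x_{t^*}$ is uniform on $U$. The answer in round $t^*$ is therefore wrong with probability at most $\beta+2\alpha\le0.03$. So the probability that $G$ holds and $y_{t^*}$ is wrong is at most $0.04$.

On the other hand, $t^*$ and $y^0$ are determined without reference to $o$. So with probability at least $0.49$, the round $t^*$ exists and $y^0_{t^*}$ is wrong. Hence $\Pr[G']\ge0.49-0.08-0.04=0.37$.

**Causality makes $G'$ unlikely.** Suppose $G'$ holds. Let $t$ be the first round in which $y$ and $y^0$ differ, and let $s\le v_\ell$ be its phase. Let $j$ be the largest index with $v_j\le s$. The intervals $I_i$ with $i>j$ lie to the right of the first $t$ queries. By causality, the first $t$ answers have the same law under $D$ and $D_j$.

If $j=0$, then two different prefixes each have probability at least $3/4$ under $D_0$, which is impossible. So $j\ge1$. Under $D_{j-1}$, the answers then first depart from $y^0$ in round $t$ with probability at least $3/4-1/10>1/2$.

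At most one round can have this last property, and that round is determined by $Q,\omega,o,a_1,\dots,a_{j-1}$. Yet $v_j\le s\le v_\ell$ forces the $j$-th of the $\ell$ base-$w$ digits of its phase to equal $a_j$. For each $j$, this has probability at most $1/(w-1)$. Hence $\Pr[G']\le\ell/(w-1)=0.1$, a contradiction. ∎

## A Omitted Proofs

*Proof of Lemma 4.3.* We first make the predictor invariant under changes of position, and then average over samples of each type.

**Step 1: An invariant predictor.** Pull $\mathcal A$ back to $\{0,\dots,d\}\times[N]$ using Definition 4.1. For a set $V$ of positions, its *table* lists the last answer on every input $(S,x_1,\dots,x_t)$ with $t\le T$ and positions in $V$. Repeated positions are allowed here. After identifying $V$ with $[|V|]$ in increasing order, the table is a random element of a finite set that depends only on $|V|$. Its randomness comes from the seed.

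Fix $s$. Color the $s$-subsets of $[N]$ by the laws of their tables, using finitely many colors of total variation diameter at most $1/s$. For large $N$, Ramsey's theorem gives a monochromatic set of size $2s$. Let $V_s$ consist of its $s$ smallest elements. Every subset of $V_s$ is an initial segment of an $s$-subset of the monochromatic set. So any two subsets of $V_s$ of equal size have tables whose laws are within $1/s$.

By compactness and diagonalization, there is a sequence $s\to\infty$ along which, for every $j$, the laws for $j$-subsets converge to a limit $\mu_j$. The restriction of $\mu_j$ to any $j'$ of its positions is $\mu_{j'}$. Kolmogorov's extension theorem gives a random predictor $F$ on rational positions whose table on each finite $V$ has law $\mu_{|V|}$. We take $\omega=F$. Its law is invariant under increasing bijections of $\mathbb Q$. If $\mathcal A$ is memoryless, then so is $F$.

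Fix a finitely supported realizable distribution and a sequence of queries. For $\mathcal A$, two runs agree with probability at least $1-\rho$. Also, a last query drawn from $D$ conditioned on $U$ is answered wrongly with probability at most $\beta+\alpha/D(U)$. Both inequalities are linear in the law of a finite table, so they hold for $F$.

By invariance, these probabilities depend only on the law of the type of the samples and queries. We can therefore define them for regular $D$ and real queries as well. Replace the intervals of $D$ by increasingly fine grids that avoid the fixed queries. The laws of the types converge, and ties have vanishing probability. So both inequalities hold for regular $D$.

**Step 2: Interleaving does not matter.** Fix a rational tuple $Q$ and an answer sequence $y$. Let $\chi(S)\in L^2(\omega)$ be the indicator that $F$ answers $y$ on $(S,Q)$. Suppose $S$, $S'$ and $Q$ have disjoint positions. We claim that $\langle\chi(S),\chi(S')\rangle$ depends only on $\tau=\mathrm{tp}(S,Q)$ and $\tau'=\mathrm{tp}(S',Q)$.

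By invariance, it depends only on the joint type of $(S,S',Q)$. Any two joint types extending $\tau$ and $\tau'$ are connected by swaps, each exchanging a position of $S$ with an adjacent position of $S'$. Consider one swap, and let $c$ and $c'$ be the inner products for the two orders.

Choose rationals $v_1<v_2<\cdots$ between the two adjacent positions. Let $S_i$ be $S$ with its position moved to $v_i$, and let $S'_j$ be $S'$ with its position moved to $v_j$. Then $\langle\chi(S_i),\chi(S'_j)\rangle$ equals $c$ for $i<j$ and $c'$ for $i>j$. Pass to a subsequence along which both $\chi(S_i)$ and $\chi(S'_i)$ converge weakly. Both iterated limits of the inner products equal the inner product of the weak limits. Hence $c=c'$, which proves the claim. Denote the common value by $c(\tau,\tau')$.

**Step 3: Averaging.** Let $S_1,S_2,\dots$ have pairwise disjoint positions and type $\tau$ with $Q$. Let $S'_1,S'_2,\dots$ be such a sequence for $\tau'$. Each $S_i$ shares a position with at most $n$ of the $S'_j$. Therefore
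$$\Big\langle\frac1L\sum_{i\le L}\chi(S_i),\ \frac1{L'}\sum_{j\le L'}\chi(S'_j)\Big\rangle\longrightarrow c(\tau,\tau')\qquad\text{as }L,L'\to\infty.$$
Taking $\tau=\tau'$ shows that the averages converge in $L^2$, and that the limit does not depend on the sequence. Define $P_Q(y\mid\tau)$ to be this limit. Almost surely, it is a probability distribution in $y$.

Invariance is inherited from $F$. Causality follows by using the same sequence of samples for $Q$ and $Q'$. There are only countably many such identities, so they hold simultaneously almost surely. Finally, for disjoint $S$ and $S'$ of types $\tau$ and $\tau'$,
$$\mathbb E_\omega P_Q(y\mid\tau)=\mathbb E_\omega\chi(S),\qquad \mathbb E_\omega\big[P_Q(y\mid\tau)P_Q(y\mid\tau')\big]=\mathbb E_\omega\big[\chi(S)\chi(S')\big].$$
Average these identities over independent $S,S'\sim D^n$. The two inequalities from Step 1 then become properties 3 and 4. ∎
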